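# Recommendations from Sparse Binary Comparisons: Near-Optimal Matrix Factorization from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a recommender system that learns user and item features from noisy pairwise comparisons by gradient descent. Existing guarantees for this nonconvex problem require a starting point near the truth. We prove that a small random start suffices. With $n$ users and items, $m$ binary comparisons and a rank-$r$ utility matrix of bounded range, early-stopped gradient descent has mean squared error $nr/m$, up to a factor $r^{o(1)}\,\mathrm{polylog}(m)$. Up to the same factor, this is the minimax rate, and it holds for every feature dimension above $r$. No incoherence, condition number or signal strength is assumed. The algorithm adds polynomially small noise to its steps and penalizes predictions outside the utility range. It uses no projection and no rank-promoting regularizer. The proof compares upper and lower bounds on the volume growth along the trajectory.

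## 1 Introduction

A recommender system can learn a user's taste by asking which of two items the user prefers. The usual method assigns feature vectors to users and items, initializes them randomly, and runs a gradient method on the likelihood of the answers (Rendle et al., 2009). We ask whether such a method uses its data as well as any estimator can.

Convex programs attain nearly optimal error rates for this problem (Negahban et al., 2018). The first recovery guarantee for the factorized likelihood is due to Sankagiri, Etesami and Grossglauser (2025). They prove that projected gradient descent converges from order $(\mu r\kappa)^2n\log n$ samples, where $\mu$ and $\kappa$ measure incoherence and conditioning. They assume a warm start and access to exact choice probabilities. They leave three problems open: random initialization, binary outcomes, and a sample size linear in the rank.

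Analyses of random initialization for least squares use the fact that the matrix gradient is nearly proportional to the estimation error. This fails for comparisons, even with infinite data, because the link is nonlinear. Sparse data add a second obstacle. A low-rank matrix supported on unobserved entries is invisible, so the likelihood is not strongly convex even on rank-one matrices.

We give one theorem that addresses all three problems. Its error, its sample size and its feature dimension are all nearly linear in the rank. Using more features does no harm, even when the model has more parameters than data points. The theorem also covers utility matrices that are only approximately of low rank.

## 2 Related Work

### 2.1 On Matrix Factorization

Gunasekar et al. (2017) observed that a small initialization regularizes matrix factorization. Li, Ma and Zhang (2018) and Stöger and Soltanolkotabi (2021) proved recovery for least squares under restricted isometry, with samples quadratic in the rank. Ma, Liang and Fattahi (2025) use very small perturbations to escape saddles while preserving this regularization, with an application to matrix sensing. For noiseless positive semidefinite completion, Ma and Fattahi (2024) need $\tilde O(\mu^4\kappa^6r^9n)$ entries, and their Gaussian initialization uses at least $n/2$ features. Li, Luo and Lyu (2021) describe the limit of vanishing initialization under regularity assumptions.

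Cai, Lu and You (2026) reach a sample size linear in the rank for noiseless completion, using incoherence and a designed initialization. For nonlinear losses, Cui and Xu (2026) and Huang and Gu (2026) analyze gradient descent from an accurate start. The landscape results of Zhu et al. (2018) and Zhang (2022) require strong convexity, at least on low-rank matrices.

### 2.2 On Learning From Comparisons

Park et al. (2015), Lu and Negahban (2015) and Negahban et al. (2018) analyze convex estimators. The last two papers prove minimax lower bounds of order $nr/m$ for the logistic link, with bounded range and comparable numbers of users and items. Fan, Kwon and Zhu (2025) and Li, Simchi-Levi and Sun (2026) obtain entrywise guarantees by starting from a nuclear norm program. We know of no published near-minimax guarantee for a randomly initialized factorization in this model.

### 2.3 Our Technical Contributions

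Our proof has two main ingredients. First, we show that gradient descent leaves a saddle along many directions at once. Escaping along one direction at a time would be too slow, since the noise in the data could be fitted before the signal. Second, we show that nearly $r$ random features suffice to catch these directions, although the directions depend on the features themselves.

The first ingredient builds on the monotonicity of the double-bracket flow (Brockett, 1991). The second describes a trajectory by recording only its expanding directions. That idea comes from Ruelle's entropy inequality (1978) and from control under communication constraints (Tatikonda and Mitter, 2004). We also use automatic balancing of the factors (Du, Hu and Lee, 2018) and curvature bounds with a nuclear norm tolerance (Negahban and Wainwright, 2012).

## 3 Model

### 3.1 The Data Generation Process

There are $n_1$ users and $n_2\ge2$ items, and $n=n_1+n_2$. The utilities satisfy $|x^*_{u,i}-x^*_{u,j}|\le B$ for a known $B$. Only differences are observable, so we take each user's utilities to sum to zero.

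We observe $m$ independent pairs $((u;i,j),w)$. The triplet is uniform subject to $i\ne j$. The outcome $w\in[0,1]$ has conditional mean $g(x^*_{u,i}-x^*_{u,j})$; binary outcomes are the main case.

The link $g:\mathbb R\to(0,1)$ satisfies $g(-z)=1-g(z)$, $g'>0$ and $\int_0^\infty(1-g)<\infty$, and has bounded first and second derivatives. The logistic and probit links qualify.

### 3.2 Notation

The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. Let $X^*=(x^*_{u,i})/\sqrt{n_1n_2}$, so that $\|X-X^*\|_F^2$ is the mean squared error of the utilities.

We work in $\mathcal X=\{X\in\mathbb R^{n_1\times n_2}:X\mathbf 1=0\}$. A triplet has sampling matrix $A=\sqrt{n_1n_2}\,e_u(\tilde e_i-\tilde e_j)^T\in\mathcal X$, and $\langle A,X^*\rangle$ is its utility gap. For $X\in\mathcal X$, direct calculation gives
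$$2\|X\|_F^2\le\mathbb E\langle A,X\rangle^2\le4\|X\|_F^2,\qquad\|A\|_F\le n,\qquad\|\mathbb EAA^T\|_2,\ \|\mathbb EA^TA\|_2\le4n.\tag{1}$$
The average over the dataset is written $\hat{\mathbb E}$.

A feature matrix of *width* $k$ is $Z=\binom UV\in\mathbb R^{n\times k}$, with columns in $\mathcal H=\mathbb R^{n_1}\times\mathbf 1^\perp$. It predicts $X=UV^T$.

### 3.3 The Loss Function

Let $\psi(z)=\int_0^zg$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(z)=\min\{1,(|z|-B)_+\}$. Set
$$f(X)=\hat{\mathbb E}\big[\psi(\langle A,X\rangle)-w\langle A,X\rangle\big]+\mathbb E\,\varphi(\langle A,X\rangle),\qquad F(Z)=f(UV^T).$$
For the logistic link, the first term is the negative log-likelihood, up to a constant. For other links it is the standard convex matching loss.

The second term uses no data and vanishes whenever all predicted gaps lie in $[-B,B]$. It is a soft form of the range constraint in the convex estimators, and it places no restriction on rank.

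### 3.4 Important Parameters

For an integer $r\ge1$ and $m\ge16$, define
$$T=\sqrt{\frac m{n\log m}},\qquad\theta_r=\sum_{l>r}\sigma_l(X^*),\qquad\mathcal L=(\log m)^{C_0\log(2+\log r/\log\log m)}.$$
Here $T$ is the stopping time, and $\theta_r=0$ when $X^*$ has rank at most $r$. For every $\epsilon>0$ we have $\mathcal L\le r^\epsilon(\log m)^{C_\epsilon}$, which is the meaning of $r^{o(1)}\mathrm{polylog}(m)$ above.

## 4 Algorithm and Result

> **Algorithm 1: Gradient descent with small perturbations**
>
> **Input:** width $k$, stepsize $\eta$, scale $\alpha$.
>
> Set $Z_0=0$ and $N=\lceil T/\eta\rceil$. For $t=0,\dots,N-1$, set
> $$Z_{t+1}=Z_t-\eta\nabla F(Z_t)+\alpha\Xi_t,$$
> where all columns of all $\Xi_t$ are independent $\mathcal N(0,I_{\mathcal H}/k)$ vectors.
>
> **Output:** $X_N=U_NV_N^T$.

The first step produces the random initialization $Z_1=\alpha\Xi_0$.

**Theorem 4.1.** *There are constants $c_0,C_0$, depending only on $g$ and $B$, with the following property. Let $r\ge1$, $m\ge\max\{16,\mathcal Lnr\}$ and $\alpha=m^{-c_0}$. Suppose one of these conditions holds:*

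- *(Perturbed descent.) The width is $k\ge\mathcal Lr$, and $\eta=T^{-14}$.*
- *(Plain descent.) The width is $k\ge2n$, $\eta\le\alpha^5$, and $\Xi_t$ is replaced by zero for all $t\ge1$.*

*Then, with probability at least $1-1/m$,*
$$\|X_N-X^*\|_F^2\le\mathcal L\,\frac{nr}m+C_0\frac{\theta_r^2}r.$$

For a rank-$r$ matrix, the error is within a factor $\mathcal L$ of the lower bounds in Section 2.2. The smallest permitted width is within the same factor of the width needed to represent $X^*$.

The stepsize and stopping time do not depend on $r$, and the theorem applies to each admissible $r$. The method therefore adapts to the spectrum of $X^*$. It also ranks well: by (1), at most a fraction $4\|X_N-X^*\|_F^2/\delta^2$ of all triplets have a gap above $\delta$ and are misordered.

Perturbed descent takes $\mathrm{poly}(m/n)$ iterations; we have not optimized the exponent. An iteration costs $O(mk)$ for the data term and $O(n_1n_2(k+\log n))$ for the penalty, which is evaluated by sorting each row. The constants depend on the smallest slope of $g$ near $[-B,B]$.

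## 5 Proof Outline

Constants $c,C,c_1,C_1,C_2$ depend only on $g$ and $B$, and not on $c_0$. We choose $c_0$ large after them, and $C_0$ last. Thus $m$ and $T$ exceed any required constant, and every factor $m^C$ is at most $\alpha^{-0.001}$.

Put $\Lambda=\log(1/\alpha)$, $\lambda=C_1/T$ and $Q=C_2\Lambda^2$. Let $I$ be the least integer with $Q^{2^I-2}\ge\sqrt r$, and set
$$\Gamma=Q^{I+3},\qquad\rho=\lceil\Gamma^2r\rceil,\qquad E_*=\Gamma^2\lambda^2\rho+\theta_r^2/r.$$
Since $I\le C\log(2+\log r/\log\log m)$, a large $C_0$ ensures
$$C\,\Gamma^2\rho\log m\le\mathcal Lr.\tag{2}$$
In particular $\rho\le m$. For perturbed descent we also have $k\ge\Gamma^2\rho$ and $N\le m^8$.

By Gaussian concentration, all $\|\Xi_t\|_F$ are at most $m$ with probability at least $1-m^{-2}$. On that event,
$$\textstyle\sum_t\alpha\|\Xi_t\|_F\le\alpha^{0.99}.\tag{3}$$

**The geometry of the loss.** Define
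$$D_f(Y,X)=f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle,\qquad a_x(G)=\sum_l(\sigma_l(G)-x)_+^2.$$
To *split $G$ at level $x$* is to write $G=G_{\rm lo}+G_{\rm hi}$, where $G_{\rm lo}$ is $G$ with its singular values capped at $x$. Then $\|G_{\rm hi}\|_F^2=a_x(G)$. This is also the squared distance from $G$ to the operator norm ball of radius $x$.

**Lemma 5.1.** *With probability at least $1-m^{-2}$, each user occurs in at most $2m/n_1$ samples, each item in at most $4m/n_2$, and for all $X,Y\in\mathcal X$:*

*(a) $\|\nabla f(X^*)\|_2\le\lambda$;*

*(b) $a_\lambda(\nabla f(Y)-\nabla f(X))\le C(D_f(Y,X)+\lambda^2)$;*

*(c) $c\|Y-X\|_F^2\le D_f(Y,X)+\lambda\|X-X^*\|_*+\lambda\|Y-X^*\|_*+\lambda^2$.*

From now on we fix such a dataset and work on the event (3). Write $X_t=U_tV_t^T$, $\Delta_t=X_t-X^*$, $G_t=\nabla f(X_t)$ and $\varepsilon_t=f(X_t)-f(X^*)$. Let $\mathrm{row}(Z)$ be the largest row norm in $\sqrt{n_1}U$ and $\sqrt{n_2}V$.

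**Lemma 5.2.** *For $s\le t\le N$, we have $\mathrm{row}(Z_t)\le T^2$, $\|Z_t\|_F^2\le CT$, $\|U_t^TU_t-V_t^TV_t\|_F\le\lambda$, $\varepsilon_t\le C$, and*
$$\varepsilon_t\le\varepsilon_s-\frac\eta2\sum_{v=s}^{t-1}\|\nabla F(Z_v)\|_F^2+\alpha^{1/2}.\tag{4}$$

**Showing that the rank stays small.** Let $b_t=a_{2\lambda}(G_t)^{1/2}$ measure the gradient above the noise level. For an integer $h\ge1$, say that $[s,t]$ has *load at most $h$* if
$$\eta\sum_{v=s}^{t-1}b_v\le\sqrt h\,\Lambda/100.$$

**Lemma 5.3.** *If $[0,t]$ has load at most $h$, there is an orthogonal projector $\Pi$ on $\mathbb R^k$, with kernel of dimension at most $h$, such that $\|Z_v\Pi\|_F\le\alpha^{0.93}$ for all $v\le t$.*

**Lemma 5.4.** *Let $h\ge r$ and $E\ge\max\{\lambda^2h,\theta_r^2/r\}$. If $[0,t]$ has load at most $h$ and $\varepsilon_t\le2E$, then $\|\Delta_t\|_F^2+b_t^2\le CE$ and $\|\Delta_t\|_*\le C\sqrt{hE}$.*

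**Showing that the loss falls quickly.** Define the symmetric operator on $\mathcal H$
$$M(Z)=-\begin{pmatrix}0&\nabla f(UV^T)\\ \nabla f(UV^T)^T&0\end{pmatrix},\qquad M_t=M(Z_t).$$
A gradient step is $\mathcal T(Z)=(I+\eta M(Z))Z$. Let $\Phi(t,s)=(I+\eta M_{t-1})\cdots(I+\eta M_s)$. The random features catch most directions that $\Phi$ expands, and the features stay bounded. This limits the expansion.

**Lemma 5.5.** *Outside an event of probability $m^{-2}$, the following holds for all $s<t\le N$. If $[0,t]$ has load at most $\rho$ and $[s,t]$ has load at most $h\le\rho$, then for every $j$,*
$$\sum_{l\le j}\log\sigma_l(\Phi(t,s))\le5j\Lambda+h\Lambda/\Gamma.$$

If the loss were large and nearly constant, $M_t$ would keep many large eigenvalues and $\Phi$ would violate this bound. That gives the progress lemma.

**Lemma 5.6.** *Let $E\ge E_*$ and $p=c_1^2E^{3/2}/\sqrt\rho$. Suppose $\varepsilon_s>E/2$. Suppose also that for every $t\ge s$ with $\eta(t-s)\le E/p$, we have $t\le N$ and $\varepsilon_t\le2E$, and $[0,t]$ has load at most $\rho$. On the event of Lemma 5.5, one such $t>s$ satisfies*
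$$\sum_{v=s}^{t-1}\|\nabla F(Z_v)\|_F^2\ge p\,(t-s).$$

Halving the loss from $E$ therefore takes time $O(\sqrt{\rho/E})$ and adds $O(\sqrt\rho)$ to $\eta\sum b_v$. There are $O(\log m)$ halvings. The load thus stays below $\rho$, which closes the induction in Appendix E.

## 6 Conclusion

Gradient descent from a random start learns personalized preferences from binary comparisons at nearly the minimax rate, with nearly the fewest possible features. We have not shown that the range penalty can be dropped, that the perturbations can be dropped at small widths, or that width exactly $r$ suffices. Our bound also does not give exact recovery from noiseless outcomes.

## Appendix A: Helper Lemmas

### A.1 Standard Inequalities

- **Horn** (see Bhatia, 1997). $\prod_{l\le j}\sigma_l(JS)\le\prod_{l\le j}\sigma_l(J)\sigma_l(S)$.
- **Matrix Bernstein** (Tropp, 2015). Let $Y$ be a centered $n_1\times n_2$ matrix with $\|Y\|_2\le L$ and $\|\mathbb EYY^T\|_2,\|\mathbb EY^TY\|_2\le v$. For $m\ge n$ independent copies, $\|\hat{\mathbb E}Y\|_2\le C(\sqrt{v\log m/m}+L\log m/m)$, in expectation and with probability $1-m^{-4}$.
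- **Vector contraction** (Maurer, 2016). For $L$-Lipschitz $\vartheta_q:\mathbb R^2\to\mathbb R$ and independent signs, $\mathbb E\sup_y\sum_q\epsilon_q\vartheta_q(y_q)\le\sqrt2L\,\mathbb E\sup_y\sum_q(\epsilon_{q1}y_{q1}+\epsilon_{q2}y_{q2})$.
- **Bousquet (2002).** Let $S=\sup|(\hat{\mathbb E}-\mathbb E)\phi|$ over a separable class of functions bounded by $L$, with variance at most $v$. With probability $1-m^{-4}$, $S\le2\mathbb ES+C(\sqrt{v\log m/m}+L\log m/m)$.

### A.2 Removing the Expanding Directions

Consider linear maps $J_0,J_1,\dots$ of a Euclidean space, finitely many, and an integer $j\ge1$ such that
$$\sum_v\sum_{l\le j}\log_+\sigma_l(J_v)\le j\Lambda/30.\tag{5}$$

**Lemma A.1.** *Mark at most $m^8$ times. There are orthogonal projectors $P_v$, each determined by $J_0,\dots,J_v$ and the marks, with $\sum_v\operatorname{rank}P_v<j$ and the following property. If*
$$e_{v+1}=(I-P_v)J_ve_v+\zeta_v,$$
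*with $\zeta_v=0$ at unmarked times, then $\|e_v\|\le2\alpha^{-1/20}(\|e_0\|+\sum_{v'<v}\|\zeta_{v'}\|)$. The same holds for matrices $e_v,\zeta_v$ in Frobenius norm.*

*Proof.* Set $S_0=I$. Let $P_v$ project onto the left singular vectors of $J_vS_v$ with singular value above $\alpha^{-1/20}$. Let $S_{v+1}$ be $(I-P_v)J_vS_v$, with an identity block appended on the right if $v$ is marked. Then $\|S_v\|_2\le2\alpha^{-1/20}$. Also $e_v$ is $S_v$ applied to the stack of $e_0$ and the earlier marked $\zeta$'s. This proves the norm bound.

To count the ranks, let $d_v=\sum_{v'<v}\operatorname{rank}P_{v'}$ and
$$\Psi_v=\sum_{l\le j}\log\max\big\{m^8,\ \sigma_l(S_v\oplus\alpha^{-1/20}I_{d_v})\big\}.$$
By Horn's inequality, multiplying by $J_v\oplus I$ raises this sum by at most $\sum_{l\le j}\log_+\sigma_l(J_v)$. Applying $I-P_v$ and updating $d_v$ only lowers some singular values to $\alpha^{-1/20}$. Appending an identity raises the sum by at most $jm^{-8}$. Hence
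$$\Psi_v\le j(8\log m+1+\Lambda/30)<j\Lambda/20.$$
But $d_v\ge j$ would give $\Psi_v\ge j\Lambda/20$. ∎

### A.3 Counting Approximate Trajectories

Fix at most $m^8$ maps $\mathcal T_v$, a point $\tilde y_0$, an integer $j\le m^3$ and $\gamma\in[0.6,0.9]$. Call a sequence $(y_v)$ *admissible* if:

- $\|y_0-\tilde y_0\|+\sum_v\|y_{v+1}-\mathcal T_v(y_v)\|\le\alpha^\gamma$;
- within distance $\alpha^{1/2}$ of $y_v$, the derivative of $\mathcal T_v$ is $m^C$-Lipschitz and has norm at most 2;
- every choice of derivatives $J_v$ from these balls satisfies (5).

**Lemma A.2.** *There is a family of at most $\alpha^{-2j}$ sequences, depending only on the fixed objects, such that every admissible sequence stays within $\alpha^{\gamma-0.1}$ of one member.*

*Proof.* Given $\tilde y_0,\dots,\tilde y_v$, set $J_v=D\mathcal T_v(\tilde y_v)$ and take $P_v$ from Lemma A.1, with all times marked. Choose an orthonormal basis of its range by a fixed rule. Round the coordinates of $P_v(y_{v+1}-\mathcal T_v(\tilde y_v))$ to multiples of $\alpha$. Add the rounded vector to $\mathcal T_v(\tilde y_v)$ to obtain $\tilde y_{v+1}$.

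The error $e_v=y_v-\tilde y_v$ obeys the recursion of Lemma A.1. The term $\zeta_v$ collects the step error, the Taylor remainder and the rounding error. If all errors so far are at most $\alpha^{\gamma-0.1}$, the next is at most
$$2\alpha^{-1/20}\big(\alpha^\gamma+m^C\alpha^{2\gamma-0.2}+j\alpha\big)\le\alpha^{\gamma-0.1}.$$
The sequence $(\tilde y_v)$ is determined by the list of rounded coordinates. There are fewer than $j$ of them, each in $[-1,1]$. Padding with zeros leaves at most $\alpha^{-2j}$ lists. ∎

## Appendix B: Initial Lemmas

### B.1 Proof of Lemma 5.1

The occurrence counts follow from Chernoff's bound. The penalty has zero gradient at $X^*$, so (a) follows from matrix Bernstein and (1).

Let $\vartheta_A:\mathbb R^2\to\mathbb R$ be $C$-Lipschitz with $\vartheta_A(0,0)=0$. Consider the supremum of $|(\hat{\mathbb E}-\mathbb E)\vartheta_A(\langle A,H\rangle,\langle A,H'\rangle)|$ over $H,H'\in\mathcal X$ with $\|H\|_*+\|H'\|_*\le R$. Symmetrization, contraction and matrix Bernstein bound its mean by $CR/T$. The functions are bounded by $CnR$ and have variance at most $CR^2$. Bousquet's inequality therefore bounds the supremum by $CR/T$ as well.

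A union bound over dyadic $R\in[1/T,2m^2]$ gives, with probability $1-m^{-3}$,
$$|(\hat{\mathbb E}-\mathbb E)\vartheta_A|\le\frac CT\Big(\|H\|_*+\|H'\|_*+\frac1T\Big)\quad\text{if }\|H\|_*+\|H'\|_*\le m^2.\tag{6}$$

*Part (b).* The scalar Bregman divergences satisfy $D_\psi(z+y,z)\le C\min\{y^2,|y|\}$ and $D_\varphi(z+y,z)\le y^2/2$. Applying (6) to $\min\{y^2,|y|\}$ gives, for large $C_1$,
$$D_f(Y+H,Y)\le C\|H\|_F^2+\lambda\|H\|_*+\lambda^2.$$
This also holds when $\|H\|_*>m^2$, because then $|\langle A,H\rangle|\le n\|H\|_F\le\|H\|_F^2$.

Let $G=\nabla f(Y)-\nabla f(X)$. By convexity,
$$0\le D_f(Y+H,X)=D_f(Y,X)+\langle G,H\rangle+D_f(Y+H,Y).$$
Split $G$ at level $\lambda$ and take $H=-G_{\rm hi}/(2C)$. This yields $a_\lambda(G)\le4C(D_f(Y,X)+\lambda^2)$.

*Part (c).* Let $\chi(z)=\min\{1,(B+3-|z|)_+\}$. Since $g'$ is bounded below on $[-B-4,B+4]$, we have $D_\psi(z+y,z)\ge c\min\{y^2,1\}\chi(z)$. We claim that
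$$\min\{y^2,1\}\chi(z)+D_\varphi(z+y,z)\ge cy^2.$$
Write $D_\varphi(z+y,z)=y^2\int_0^1(1-\tau)\varphi''(z+\tau y)\,d\tau$. There are three cases.

- If $|y|\ge8(B+1)$, then $\varphi''=1$ outside a $\tau$-interval of length $1/4$.
- If $|y|<8(B+1)$ and $|z|\le B+2$, the first term suffices.
- Otherwise $\varphi''=1$ for $\tau\le1/(8(B+1))$.

Apply (6) to $\vartheta_A(y,y')=\min\{y^2,1\}\chi(\langle A,X^*\rangle+y')$, with $H=Y-X$ and $H'=X-X^*$. Since $0\le\vartheta_A\le1$, the bound in (6) holds trivially beyond radius $m^2$. The claim and (1) now give (c). ∎

### B.2 Proof of Lemma 5.2

Consider the region $\mathrm{row}(Z)\le2T^2$, at any width. For $H=\binom{H_U}{H_V}$ and $\dot X=H_UV^T+UH_V^T$,
$$\nabla^2F(Z)[H,H]=\nabla^2f(X)[\dot X,\dot X]-\langle M(Z)H,H\rangle.$$
By the occurrence counts, the first term lies in $[0,CT^4\|H\|_F^2]$. The counts also give $\hat{\mathbb E}|\langle A,xy^T\rangle|\le C$ for unit vectors $x,y$. With (1), this gives $\|M(Z)\|_2\le C(1+\|X\|_F)$. Since $\eta\le T^{-14}$, throughout the region
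$$\|M(Z)\|_2\le CT^4,\qquad\|\nabla^2F(Z)\|_2\le1/\eta,\qquad0\preceq D\mathcal T(Z)\preceq I+\eta M(Z)\otimes I.\tag{7}$$
Moreover $F$, $M$ and $D\mathcal T$ are $m^C$-Lipschitz there, uniformly in the width.

Suppose $\mathrm{row}(Z_v)\le T^2$ for $v\le t$. Write $\bar U=\sqrt{n_1}U$ and $\bar V=\sqrt{n_2}V$. A gradient step moves each of their rows by at most $C\eta T^6$, so the next step stays in the region. The descent lemma and (3) then give (4) up to time $t+1$.

We have $f(0)=0$ and $f\ge-\int_0^\infty(1-g)$. Consequently $\varepsilon_v\le C$ and $\eta\sum_v\|\nabla F(Z_v)\|_F^2\le C$. Cauchy–Schwarz gives $\|Z_v\|_F^2\le CT$.

For a user row, use $(w-g(z))z\le C$ and $z\varphi'(z)\ge0$. A gradient step raises $\|\bar U_u\|^2$ by at most $C\eta+C\eta^2T^{12}$. Summing and using (3) gives $\|\bar U_u\|^2\le CT$.

For an item row, the data term raises $\|\bar V_i\|^2$ by at most $C\eta T^2\sqrt T$ to first order. For the penalty, put $x_{ui}=\langle\bar U_u,\bar V_i\rangle$. Convexity gives
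$$-\varphi'(x_{ui}-x_{uj})\,x_{ui}\le\varphi(-x_{uj})\le x_{uj}^2/2.$$
Averaging over $u,j$ bounds its first-order contribution by $C\eta\|X\|_F^2\le C\eta T^2$. The second-order term is again at most $C\eta^2T^{12}$. Thus $\|\bar V_i\|^2\le CT^{7/2}\le T^4$, which closes the induction.

Finally, the first-order terms cancel in the update of $U^TU-V^TV$. Its norm is therefore at most $\eta^2\sum_v\|\nabla F(Z_v)\|_F^2+\alpha^{1/2}\le\lambda$. ∎

### B.3 Proof of Lemma 5.3

The operator $M_v$ is the sum of one with operator norm at most $2\lambda$ and one with Frobenius norm $\sqrt2b_v$. Suppose an interval has load at most $h$, and
$$0\preceq J_v\preceq I+\eta M'_v\otimes I_D,\qquad\|M'_v-M_v\|_2\le\lambda.$$
Then, summing over that interval,
$$\sum_v\sum_{l\le j}\log_+\sigma_l(J_v)\le\eta\sum_v\big(3\lambda j+\sqrt{2jD}\,b_v\big)\le Cj+\sqrt{2jDh}\,\frac\Lambda{100}.\tag{8}$$
In particular, (5) holds with $j=hD$.

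Apply Lemma A.1 to $J_v=I+\eta M_v$ with $j=h$, marking the times at which noise is added. Let $\Pi$ project onto the orthogonal complement of all rows of the matrices $P_vZ_{v+1}$, $v<t$. Its kernel has dimension less than $h$.

The matrices $e_v=Z_v\Pi$ satisfy $P_ve_{v+1}=0$. They therefore obey the recursion of Lemma A.1 with $e_0=0$ and $\zeta_v=\alpha(I-P_v)\Xi_v\Pi$. By (3), $\|e_v\|_F\le2\alpha^{0.94}\le\alpha^{0.93}$. ∎

### B.4 Proof of Lemma 5.4

By Lemma 5.3, $\Delta_t$ is within nuclear distance $\theta_r+\alpha$ of a matrix of rank at most $2h$. Hence
$$\|\Delta_t\|_*\le\sqrt{2h}\|\Delta_t\|_F+2\sqrt{hE},\qquad\lambda\|\Delta_t\|_*\le\sqrt{2E}\|\Delta_t\|_F+2E.$$
Lemma 5.1(a) gives $D_f(X_t,X^*)\le2E+\lambda\|\Delta_t\|_*$. Part (c) then gives $\|\Delta_t\|_F^2\le CE$, and so $D_f(X_t,X^*)\le CE$. By parts (a) and (b), $b_t^2\le a_\lambda(G_t-\nabla f(X^*))\le CE$. ∎

## Appendix C: An Upper Bound on Volume Growth

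This appendix proves Lemma 5.5.

### C.1 Perturbed Descent

Fix $s,t,h$ and put $j_0=\lceil100\rho h/k\rceil\le\rho$. Call an outcome *bad* if (3) and both load conditions hold, but $\sigma_{j_0}(\Phi(t,s))>2\alpha^{-2}$. We show that this has probability at most $\alpha$.

Condition on $\Xi_0,\dots,\Xi_{s-1}$. Let $R_1\in\mathbb R^{k\times\rho}$ hold the top right singular vectors of $Z_s$, and put $\Pi_s=I-R_1R_1^T$. Both are now fixed. On a bad outcome, Lemma 5.3 and the Eckart–Young theorem give $\|Z_s\Pi_s\|_F\le\alpha^{0.93}$.

*Step 1: there are few possible trajectories.* On a bad outcome, extend $R_1$ to a matrix $R$ with $2\rho$ orthonormal columns whose range contains the kernel from Lemma 5.3. Set $Y_v=Z_vR$. The predictions of $Y_v$ and $Z_v$ differ by at most $\alpha^{1.8}$. By (3) and the Lipschitz bounds,
$$\big\|Y_s-[Z_sR_1,\,0]\big\|_F+\sum_{v=s}^{t-1}\|Y_{v+1}-\mathcal T(Y_v)\|_F\le\alpha^{0.9}.$$
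By (7) and (8), $(Y_v)$ is admissible for Lemma A.2 with $j=2\rho h$ and $\gamma=0.9$.

Although $R$ depends on the future, the starting point $[Z_sR_1,0]$ and the map $\mathcal T$ do not. We thus obtain a fixed family of at most $\alpha^{-4\rho h}$ sequences $(\tilde M_v)$. On every bad outcome, one member satisfies $\|\tilde M_v-M_v\|_2\le\alpha^{0.75}$ for all $v\in[s,t]$.

*Step 2: there are few possible expanding directions.* On a bad outcome, the block row $[\Phi(t,s+1),\dots,\Phi(t,t)]$ has $j_0$ singular values above $\alpha^{-2}$. For each such value $\sigma$, with left singular vector $y$, set
$$x_v=\Phi(t,v)^Ty/\sigma,\qquad s\le v\le t.$$
The $j_0$ stacked vectors $(x_{s+1},\dots,x_t)$ are orthonormal. Also $\|x_t\|\le\alpha^2$ and $x_v=(I+\eta M_v)x_{v+1}$.

Apply Lemma A.2 backward in time, with maps $I+\eta\tilde M_v$, starting point $0$, $j=h$ and $\gamma=0.7$. Condition (5) follows from (8). Each sequence $(x_v)$ is then within $\alpha^{0.6}$ of a sequence $(\tilde x_v)$ from a family of size $\alpha^{-2h}$ determined by $(\tilde M_v)$.

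Altogether there are at most $\alpha^{-4\rho h-2hj_0}$ choices for the $j_0$ sequences $(\tilde x_v)$. We keep only those whose stacked vectors form a matrix with least singular value at least $1/2$. This includes every choice arising from a bad outcome.

*Step 3: the noise misses none of these choices.* The update rule gives
$$x_t^TZ_t=x_s^TZ_s+\alpha\sum_{v=s}^{t-1}x_{v+1}^T\Xi_v.$$
The left side has norm at most $C\alpha^2\sqrt T$. Multiply on the right by $\Pi_s$ and replace $x$ by $\tilde x$. The replacement costs at most $\alpha^{0.6}(\alpha^{0.93}+\alpha^{0.99})$. So on a bad outcome, for one of our choices, the matrix with the $j_0$ rows
$$\tilde x_s^TZ_s\Pi_s+\alpha\sum_{v=s}^{t-1}\tilde x_{v+1}^T\Xi_v\Pi_s$$
has Frobenius norm at most $\alpha^{1.5}$.

For a fixed choice, this matrix is Gaussian in dimension $d=j_0(k-\rho)\ge j_0k/2$, with covariance at least $(\alpha^2/4k)I$. Multiplying its largest density by the volume of the ball bounds the probability by
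$$(4ek\alpha/d)^{d/2}\le\alpha^{j_0k/5}.$$
Since $j_0k\ge100\rho h$ and $k\ge100h$, there are at most $\alpha^{-0.06j_0k}$ choices. The bad event therefore has probability at most $\alpha$. The union over $s,t,h$ has probability at most $m^{-2}$.

*Step 4: conclusion.* Outside this union, at most $100\rho h/k\le100h/\Gamma^2$ singular values of $\Phi(t,s)$ exceed $2\alpha^{-2}$. By Horn's inequality and (8), those among the first $j$ contribute at most $Cj+h\Lambda/\Gamma$ to the sum of logarithms. Every other one contributes at most $3\Lambda$.

### C.2 Plain Descent

Regard $\Xi_0$ as an $(n-1)\times k$ matrix. The inverse Wishart mean gives $\mathbb E\|\Xi_0^+\|_F^2=k(n-1)/(k-n)\le2n$. Hence $\|\Xi_0^+\|_2\le m^2$ with probability at least $1-m^{-2}$. Since $Z_t=\alpha\Phi(t,1)\Xi_0$, Lemma 5.2 gives $\|\Phi(t,1)\|_2\le\alpha^{-2}$.

Let $\Omega=\mathrm{diag}(I_{n_1},-I_{n_2})$. It anticommutes with each $M_v$, so
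$$(I+\eta M_v)\Omega(I+\eta M_v)=\Omega+\eta^2M_v\Omega M_v.$$
By (7), $\|\Phi(t,1)^T\Omega\Phi(t,1)-\Omega\|_2\le C\eta T^9\alpha^{-4}\le1/2$. The least singular value of $\Phi(t,1)$ is therefore at least $\alpha^2/2$. It follows that $\|\Phi(t,s)\|_2\le4\alpha^{-4}\le\alpha^{-5}$ for all $s\le t$, which proves the lemma in this case. ∎

## Appendix D: A Lower Bound on Volume Growth

This appendix proves Lemma 5.6. Suppose its conclusion fails. Write $G,U,V,X,\Delta$ for the quantities at time $s$. Then $\|\nabla F(Z_s)\|_F^2<p$. By Cauchy–Schwarz, every $t$ in the stated range satisfies
$$\|Z_t-Z_s\|_F\le\eta(t-s)\sqrt p+\alpha^{0.99}.\tag{9}$$
Lemma 5.4 applies throughout that range, with $h=\rho$.

### D.1 The Gradient Has Large Singular Values

Let $P$ project onto the top $2r$ right singular vectors of $X^*$, or all of them if there are fewer. Put $P_\perp=I-P$. Then
$$\|X^*P_\perp\|_*\le\sqrt{rE},\qquad\|X^*P_\perp\|_F^2\le\sigma_{2r+1}(X^*)\,\theta_r\le\theta_r^2/r\le E.$$
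For $K=V^TP_\perp V$, Lemma 5.2 gives
$$\|K\|_F^2\le\langle K,V^TV\rangle\le\langle K,U^TU\rangle+\lambda\|K\|_F=\|XP_\perp\|_F^2+\lambda\|K\|_F.$$
Thus $\|K\|_F\le C\sqrt E$. Lemma 5.3 then gives $\|P_\perp V\|_F^2=\operatorname{tr}K\le\sqrt\rho\|K\|_F+\alpha\le C\sqrt{\rho E}$.

Split $G$ at level $x_0=c_1\sqrt{E/r}$. Capping singular values does not increase $\|G^TU\|_F$ or $\|GV\|_F$. By convexity,
$$\begin{aligned}E/2<\langle G,\Delta\rangle&=\langle G_{\rm hi},\Delta\rangle+\langle G_{\rm lo},\Delta P-X^*P_\perp\rangle+\langle G_{\rm lo}^TU,P_\perp V\rangle\\&\le C\sqrt{a_{x_0}(G)E}+Cx_0\sqrt{rE}+C\sqrt p\,(\rho E)^{1/4}.\end{aligned}$$
The last two terms are at most $Cc_1E$. Fixing $c_1$ small gives $a_{x_0}(G)\ge cE$.

### D.2 Choosing a Scale

Let $x_i=x_0Q^{2^i-1}$, so that $x_{i+1}=Qx_i^2/x_0$. We have $\|G\|_2\le2\lambda+b_s\le C\sqrt E\le x_I$, and hence $a_{x_I}(G)=0$.

Take the least $i<I$ with $a_{x_{i+1}}(G)\le a_{x_i}(G)/Q$, and put $a=a_{x_i}(G)$. Then
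$$a\ge cEQ^{-I},\qquad E/\Gamma\le Ca/Q^3.\tag{10}$$

### D.3 The Gradient Barely Moves

Consider times with $0\le\eta(t-s)\le13\Lambda/x_i$. They lie in the stated range, since $\Gamma\ge13\Lambda$. By (9), $d=\|Z_t-Z_s\|_F\le14\Lambda\sqrt p/x_i$.

Now split $G$ at level $x_{i+1}$. Expanding $X_t-X$ into its linear and quadratic terms in $Z_t-Z_s$ gives
$$|\langle G_{\rm lo},X_t-X\rangle|\le\sqrt p\,d+x_{i+1}d^2\le\frac{CQ\Lambda^2p}{x_0}\le\frac{CQ^2E}\Gamma\le\frac{Ca}Q.$$
We also have $\|G_{\rm hi}\|_F^2\le a/Q$. With (4), this yields
$$D_f(X_t,X)\le Ca/Q+\sqrt{a/Q}\,\|X_t-X\|_F.$$
In the other direction, Lemmas 5.1(c) and 5.4 give
$$c\|X_t-X\|_F^2\le D_f(X_t,X)+C\lambda\sqrt{\rho E}\le D_f(X_t,X)+CE/\Gamma.$$
Together these imply $D_f(X_t,X)\le Ca/Q$. By Lemma 5.1(b),
$$a_\lambda(G_t-G)\le\delta^2,\qquad\text{where }\delta^2=Ca/Q.\tag{11}$$

### D.4 Completing the Proof of Lemma 5.6

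Fix $x\in[x_i,\|G\|_2]$ and $1\le j\le\operatorname{rank}G$. Choose $t$ so that $\ell=\eta(t-s)$ lies in $[12\Lambda/x,13\Lambda/x]$.

We interpolate the steps in continuous time. During step $v$, set $\hat M(\tau)=\eta^{-1}\log(I+\eta M_v)$. By (7), $\|\hat M(\tau)-M_v\|_2\le\eta\|M_v\|_2^2\le\lambda$.

Solve $\dot Y=\hat MY$ on $[0,\ell]$, starting from the top $j$ orthonormal eigenvectors of $M_s$. Their eigenvalues are $\sigma_1(G),\dots,\sigma_j(G)$, and $Y(\ell)=\Phi(t,s)Y(0)$. Let $\Pi(\tau)$ project onto the range of $Y(\tau)$. By (11),
$$\|(\hat M-M_s)\Pi\|_F^2\le\omega^2,\qquad\text{where }\omega^2=4\delta^2+8\lambda^2j.$$

The projector satisfies $\dot\Pi=(I-\Pi)\hat M\Pi+\Pi\hat M(I-\Pi)$. Completing a square gives
$$\frac d{d\tau}\operatorname{tr}(\Pi M_s)=2\big\langle(I-\Pi)\hat M\Pi,\ (I-\Pi)M_s\Pi\big\rangle\ge-\frac{\omega^2}2.$$
The log-volume $\frac12\log\det(Y^TY)$ therefore has derivative
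$$\operatorname{tr}(\Pi\hat M)\ge\sum_{l\le j}\sigma_l(G)-\frac{\tau\omega^2}2-\sqrt j\,\omega.$$
Integrate, and use $\ell\sqrt j\,\omega\le j+\ell^2\omega^2/4$. This gives
$$\sum_{l\le j}\log\sigma_l(\Phi(t,s))\ge\ell\sum_{l\le j}\sigma_l(G)-\frac{\ell^2\omega^2}2-j.$$

Since $b_v\le C\sqrt E$ and $x_0\le x\le C\sqrt E$, the interval $[s,t]$ has load at most some $h\le CE/x^2\le\rho$. Comparing with Lemma 5.5 gives
$$\sum_{l\le j}\sigma_l(G)\le j\Big(\frac{6\Lambda}\ell+4\lambda^2\ell\Big)+2\ell\delta^2+\frac{h\Lambda}{\Gamma\ell}.$$
The bracket is at most $x$, because $x^2\ge c_1^2\Gamma^4\lambda^2\ge104\Lambda\lambda^2$. Maximizing over $j$ and using (10) and (11), we obtain
$$\sum_l(\sigma_l(G)-x)_+\le\frac{C(\Lambda\delta^2+E/\Gamma)}x\le\frac{C\Lambda a}{Qx}.$$

Finally, integrate over $x$. Since $\log(\|G\|_2/x_i)\le\log(C\sqrt r)\le\Lambda$,
$$a=2\int_{x_i}^{\|G\|_2}\sum_l(\sigma_l(G)-x)_+\,dx\le\frac{C\Lambda^2a}Q=\frac C{C_2}\,a.$$
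The constant $C$ does not depend on $C_2$. Taking $C_2>C$ contradicts $a>0$. ∎

## Appendix E: Proof of Main Result

The events of Lemmas 5.1 and 5.5 and the bound (3) hold together with probability at least $1-1/m$. We work on their intersection.

Let $L\ge0$ be the least integer with $2^LE_*\ge\varepsilon_0$. Then $L\le C\log m$. For $0\le q\le L$, put $E_q=2^{L-q}E_*$ and $p_q=c_1^2E_q^{3/2}/\sqrt\rho$. Let $t_q$ be the first time with $\varepsilon_t\le E_q$. Thus $t_0=0$, and (4) gives $\varepsilon_t\le2E_q$ for all $t\in[t_q,N]$.

**Reaching the target loss.** We prove by induction on $q<L$ that
$$\eta(t_{q+1}-t_q)\le3E_q/p_q,\qquad\eta\sum_{v=t_q}^{t_{q+1}-1}b_v\le C\sqrt\rho.\tag{12}$$
Consider the times $t\ge t_q$ with $\eta(t-t_q)\le3E_q/p_q$. They are at most $N$, because
$$\sum_q3E_q/p_q\le C\sqrt{\rho/E_*}\le C/(\Gamma\lambda)\le T.$$

As long as the load of $[0,t]$ is at most $\rho$, Lemma 5.4 gives $b_t\le C\sqrt{E_q}$. These times therefore add at most $C\sqrt{E_q}\cdot3E_q/p_q\le C\sqrt\rho$ to $\eta\sum b_v$. Including the earlier stages, the total is at most $C\sqrt\rho\log m$. This is below $\sqrt\rho\,\Lambda/100$ for large $c_0$. By induction on $t$, the load is at most $\rho$ at all of these times.

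Apply Lemma 5.6 repeatedly from $t_q$, beginning each interval at the end of the previous one. At any endpoint $t$, inequality (4) gives
$$\varepsilon_t\le E_q-\tfrac12p_q\eta(t-t_q)+\alpha^{1/2}.$$
If $t<t_{q+1}$, then $\varepsilon_t>E_q/2$, which forces $\eta(t-t_q)\le2E_q/p_q$. The lemma then applies again. Each interval has duration at most $E_q/p_q$, so $t_{q+1}$ is reached within time $3E_q/p_q$. This proves (12).

**Remaining accurate until the stopping time.** For $t\ge t_L$ we have $\varepsilon_t\le2E_*$. Let $h=\lfloor E_*/\lambda^2\rfloor\ge\rho$. As long as the load is at most $h$, Lemma 5.4 gives $b_t\le C\sqrt{E_*}$. The running total of $\eta b_v$ is then at most
$$C\sqrt\rho\log m+CT\sqrt{E_*}\le C\sqrt h\log m\le\sqrt h\,\Lambda/100.$$
By induction on $t$, the interval $[0,N]$ has load at most $h$. Lemma 5.4 and (2) now give
$$\|X_N-X^*\|_F^2\le CE_*\le\mathcal L\,\frac{nr}m+C_0\frac{\theta_r^2}r.\qquad∎$$
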